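# A Sharp Rate Barrier for the Randomized Sparse Kaczmarz Method with Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei and Zhou proved that the randomized sparse Kaczmarz method in $\mathbb R^d$ attains mean squared error $O(T^{-1})$ from noisy samples, and suggested an extension to functional data. We show that this rate does not extend, and we determine its replacement for a class of smooth problems. The inputs lie in a bounded subset of a finite-dimensional space of $C^2$ functions on the $k$-dimensional torus, the noise is additive Gaussian, and the target is nonzero. We assume that one dual certificate crosses the threshold transversally and that another touches it nondegenerately away from the support. For every such problem, the best order of the last-iterate error that a deterministic step size sequence can maintain for all large $T$ is exactly
$$T^{-\frac{k+4}{2k+4}}(\log\log T)^{-\frac{k}{2k+4}}.$$
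On $[0,1]$ this is $T^{-5/6}(\log\log T)^{-1/6}$, and it occurs with just two orthogonal inputs. With two continuous inputs, every exponent in $(1/2,1)$ occurs. We also give a rank-two problem in $\mathbb R^d$ with a one-sparse target for which the constant in the $T^{-1}$ rate grows at least linearly with $d$, for every deterministic step size sequence.

**Key words.** randomized sparse Kaczmarz method, functional data, lower bounds, dual certificate, iterated logarithm

**AMS subject classifications.** 68Q32, 62L20, 93E35

## 1. Introduction.

In imaging, the unknown is a function, and measurements of it often arrive one at a time. The sparse Kaczmarz method [7] handles each measurement by a gradient step followed by soft-thresholding. Its randomized version (RSK) converges linearly on consistent finite systems [10]. For noisy samples in $\mathbb R^d$, Lei and Zhou [6, Theorem 3(b)] obtained mean squared error $O(T^{-1})$. Later work on independent noise uses adaptive step sizes and averaging [12, 13].

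These rates rest on a linear bound for the Bregman distance in terms of the squared residual, which in $\mathbb R^d$ comes from polyhedral geometry. Lei and Zhou raised two questions about its reach. Does the analysis extend to inputs in $L^2[0,1]$ [6, section 2]? Can the dimension in the constants be replaced by the size of the support [6, Remark 3]? We give lower bounds for both.

Let $(\Omega,\mu)$ be a finite measure space and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\Omega)$. Counting measure on $d$ points gives the setting of [6]. Fix $\lambda>0$, and let $S_\lambda(a)=\operatorname{sgn}(a)(|a|-\lambda)_+$ act on functions pointwise.

**Definition 1.** *Given samples $(x_t,y_t)$ and positive deterministic step sizes $\eta_t$, the RSK starts from $v_1=w_1=0$ and sets*
$$v_{t+1}=v_t-\eta_t(\langle w_t,x_t\rangle-y_t)x_t,\qquad w_{t+1}=S_\lambda(v_{t+1}).\tag{1.1}$$

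The following sampling model is assumed throughout. The $x_t$ are independent copies of a bounded random element $X$ of a finite-dimensional space $V\subset L^\infty(\Omega)$. The covariance $\Sigma u=\mathbb E[\langle u,X\rangle X]$ is invertible on $V$. The outputs are
$$y_t=\langle w^\dagger,x_t\rangle+\varepsilon_t,$$
where $w^\dagger\in L^2(\Omega)$ and the $\varepsilon_t\sim N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of the inputs. As in [6], the target is
$$w^*=\arg\min\{\Psi(w):w-w^\dagger\perp V\},\qquad \Psi(w)=\lambda\|w\|_1+\tfrac12\|w\|_2^2,$$
and we assume $w^*\ne0$. The positive variance condition (2.1) of [6] holds in this model. We write
$$e_T=\mathbb E\|w_T-w^*\|_2^2,\qquad I=\{w^*\neq0\},\qquad P=\{v\in V:S_\lambda(v)=w^*\},$$
and call the elements of $P$ *certificates*.

The obstruction to the rate $T^{-1}$ is geometric. If a nondegenerate peak of a function of $k$ variables exceeds $\lambda$ by $h$, it does so on a set of measure about $h^{k/2}$. The force that removes the resulting false peak of $w_t$ is therefore only about $h^{1+k/2}$. We show that with small steps such a peak persists with positive probability. Larger steps let the noise remove it, but they also increase the error on $I$. The transition between these regimes lies at an iterated logarithm scale.

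Several earlier results are related. For convex objectives with growth of order $p$, the minimax rate of stochastic optimization is $T^{-p/(2p-2)}$ [3, 9]. The lower bound in [9] uses instances that change with $T$. Ours holds on each fixed instance in our class, and the exact rate there is slightly smaller. Trapping at one-sided degenerate equilibria goes back to Pemantle [8], and Karatapanis [4] found the critical power of the step size in one dimension. That is the closest precedent for our mechanism. We treat arbitrary step sizes and multidimensional solution sets, and resolve the transition up to constants.

Exponents that depend on the dimension of the domain also appear in Chizat's work on noiseless optimization over measures [1]. Stochastic mirror descent in function spaces is studied in [2] as a regularization method, and worst-case barriers for horizon-free step sizes are proved in [5]. To our knowledge, none of the rates below was previously known for the RSK.

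## 2. Main results.

For $q\in(1/2,1)$ and $T\ge 3$, put
$$\varphi_T=T^{-q}(\log\log T)^{q-1}.$$
Our first theorem concerns the torus $\mathbb T^k=\mathbb R^k/\mathbb Z^k$ with Lebesgue measure. This includes inputs compactly supported in $(0,1)^k$. We use two nondegeneracy conditions.

**(A1)** Some $v^*\in P$ has nonzero gradient at every point where $|v^*|=\lambda$.

**(A2)** For some $b\in P$, the contact set $\{\omega\notin\bar I:|b(\omega)|=\lambda\}$ is nonempty, and the Hessian of $b$ is invertible at each of its points.

**Theorem 1.** *Let $V\subset C^2(\mathbb T^k)$, assume* (A1) *and* (A2)*, and set $q=\frac{k+4}{2k+4}$. There are constants $c_0,\Lambda_0,\Lambda_1>0$, depending only on the problem, with the following properties.*

(a) *Every step size sequence satisfies $\limsup_{T\to\infty}e_T/\varphi_T\ge c_0$.*

(b) *If $\eta_t=\Lambda\varphi_t$ for all large $t$, with $\Lambda\ge\Lambda_1$, then $e_T=O(\varphi_T)$.*

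(c) *If $\eta_t\le\Lambda_0\varphi_t$ for all large $t$, then $\liminf_{T\to\infty}e_T/(\varphi_T\log\log T)>0$.*

Part (a) requires no monotonicity or other regularity of the steps. It concerns the last iterates of one infinite deterministic sequence. We make no claim about steps that depend on the horizon or the data, or about averaged iterates. Part (c) shows that taking the constant in the optimal sequence too small costs an unbounded factor.

**Example.** On $[0,1]$, let $X$ be uniform on the two functions
$$x'(\omega)=\sin^4(2\pi\omega)\mathbf 1_{[0,1/2]}(\omega),\qquad x''(\omega)=\sin^4(2\pi\omega)\mathbf 1_{[1/2,1]}(\omega),$$
and let $w^\dagger=S_\lambda(2\lambda x')$. Then $w^*=w^\dagger$, and the conditions hold with $v^*=2\lambda x'$ and $b=v^*+\lambda x''$. The covariance is a multiple of the identity on a two-dimensional space, yet the optimal rate is $T^{-5/6}(\log\log T)^{-1/6}$.

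More generally, suppose that (A1) holds and that some nonzero $u\in V$ vanishes wherever $v^*\neq0$. If all global maxima of $|u|$ are nondegenerate, then $b=v^*+\lambda u/\|u\|_\infty$ satisfies (A2). Thus one smooth local measurement of an empty region can cause the barrier.

Changing the shape of the peak gives a continuum of exponents.

**Theorem 2.** *For every $q\in(1/2,1)$ and $\lambda,\sigma>0$, there is a problem on $[0,1]$ with two orthogonal continuous inputs for which statements* (a)–(c) *of Theorem 1 hold with this $q$.*

Our last theorem returns to vectors.

**Theorem 3.** *Let $d\ge2$, let $X$ be uniform on the orthonormal vectors*
$$x'=(1,0,\dots,0),\qquad x''=(0,2,1,\dots,1)/\sqrt{d+2},$$
*and let $w^\dagger=x'$. Then $w^*=x'$, and every step size sequence satisfies*
$$\limsup_{T\to\infty}Te_T\ge\frac{\sigma^2(d+2)}{40(1+2\lambda)}.$$

Here $|I|=\|w^*\|_2=\|X\|_2=1$, and both nonzero covariance eigenvalues equal $1/2$. Hence the constant in [6, Theorem 3(b)] has no bound in terms of these quantities, $\lambda$ and $\sigma$ alone, however the steps are chosen.

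The three theorems are proved in section 6, from the general bounds of sections 4 and 5.

## 3. Dual formulation and technical tools.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the problem and may change from line to line. We freely use the equivalence of norms on $V$.

### 3.1. The Bregman distance as a dual objective.

We use the dual view of the linearized Bregman iteration [14]. The function $v\mapsto\frac12\|S_\lambda v\|_2^2-\langle w^\dagger,v\rangle$ is convex, smooth and coercive on $V$. Its critical points are those with $S_\lambda v-w^\dagger\perp V$. Since $v\in\partial\Psi(S_\lambda v)$, these are exactly the certificates. Thus $P$ is nonempty, compact and convex. Subtracting the minimum gives
$$D(v)=\Psi(w^*)-\Psi(S_\lambda v)-\langle w^*-S_\lambda v,v\rangle,$$
which is the Bregman distance used in [6].

Equip $V$ with the inner product $[u,v]=\langle u,\Sigma^{-1}v\rangle$ and its norm $\|\cdot\|$. Distances, balls, projections and gradients in $V$ refer to this inner product. Then
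$$\mathbb E\big([u,X]X\big)=u,\qquad[\nabla D(v),u]=\langle S_\lambda v-w^*,u\rangle .$$
Put $\delta(v)=\operatorname{dist}(v,P)$. Since $\Psi$ is strongly convex and $\nabla D$ is Lipschitz,
$$\begin{gathered}\tfrac12\|S_\lambda v-w^*\|_2^2\le D(v)\le C\delta(v)^2,\qquad\|\nabla D(v)\|^2\le CD(v),\\ D(v+u)\le C\big(D(v)+\|u\|^2\big).\end{gathered}\tag{3.1}$$

Let $\mathcal F_t$ be generated by the samples before time $t$, and let $\mathbb E_t$ and $\Pr_t$ denote conditioning on $\mathcal F_t$. Iteration (1.1) becomes
$$v_{t+1}=v_t-\eta_tg_t,\qquad g_t=([\nabla D(v_t),x_t]-\varepsilon_t)x_t=\nabla D(v_t)+\xi_t,$$
where $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|g_t\|^2\le C(1+D(v_t))$. Each $v_t$ has finite moments of all orders.

For $u\in P$, convexity gives $[\nabla D(v),v-u]\ge D(v)$. So if $u\in P$ is $\mathcal F_t$-measurable and $\eta_t$ is below a fixed constant, then
$$\mathbb E_t\|v_{t+1}-u\|^2\le\|v_t-u\|^2-\eta_tD(v_t)+C\eta_t^2.\tag{3.2}$$
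Taking $u$ nearest to $v_t$ gives
$$\mathbb E_t\,\delta(v_{t+1})^2\le\delta(v_t)^2-\eta_tD(v_t)+C\eta_t^2.\tag{3.3}$$

### 3.2. Order of contact.

Fix $v^*\in P$, and define
$$L=\{u\in V:u=0\text{ a.e. on }I\},\qquad\mathcal A=v^*+L.$$
All certificates agree on $I$, so $P\subset\mathcal A$. Also $L\ne V$, because $w^*\ne0$. Let $\pi$ be the orthogonal projection onto $\mathcal A$, and put
$$\nu(v)=v-\pi v,\qquad h(v)=\operatorname{dist}(\pi v,P).$$
The function $h$ is convex, and $\delta^2=h^2+\|\nu\|^2$.

**Definition 2.** *The problem has contact of order $p>2$ if the following hold.*

(C1) *$L\ne\{0\}$, and $P$ has nonempty interior relative to $\mathcal A$.*

(C2) *$\|S_\lambda v-w^*\|_2^2\ge c\,h(v)^p$ for all $v\in\mathcal A$ with $h(v)\le1$.*

(C3) *For some relative boundary point $b$ of $P$, we have $\|S_\lambda v-w^*\|_1\le C\,h(v)^{p-1}$ for all $v\in\mathcal A$ near $b$.*

**Lemma 4.** *There is $\kappa>0$ such that, for all $v\in V$,*
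$$\|\nu(v)\|_2\le\kappa\|S_\lambda v-w^*\|_2,\qquad[\nabla D(v)-\nabla D(\pi v),\nu(v)]\ge c\|\nu(v)\|^2.\tag{3.4}$$
*Under* (C2)*, we also have*
$$\|S_\lambda v-w^*\|_2^2\ge c\min\{\delta(v)^p,\delta(v)^2\}.\tag{3.5}$$

*Proof.* For $|a|>\lambda$ and $z\in\mathbb R$, checking the three linear pieces of $S_\lambda$ gives
$$\big(S_\lambda(a+z)-S_\lambda(a)\big)z\ge\frac{|a|-\lambda}{|a|+\lambda}z^2.\tag{3.6}$$
Since $S_\lambda$ is monotone and $\pi v=v^*$ on $I$,
$$\langle S_\lambda v-S_\lambda\pi v,\nu\rangle\ge\int_I(S_\lambda v-w^*)\nu\,d\mu\ge\int_I\frac{|v^*|-\lambda}{|v^*|+\lambda}\nu^2\,d\mu .$$
The last quadratic form is positive definite on $L^\perp$. This proves the second part of (3.4). The first part follows by applying Cauchy–Schwarz to the middle integral.

By (3.4), $\|S_\lambda\pi v-w^*\|_2\le(1+\kappa)\|S_\lambda v-w^*\|_2$. Together with (C2) and (3.4), this gives (3.5) when $\delta(v)\le1$. On $\{\delta\ge1\}$, the ratio $\|S_\lambda v-w^*\|_2/\delta(v)$ is continuous, positive and bounded away from zero at infinity. ∎

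### 3.3. Probabilistic estimates.

Put $s_M=\sum_{t\ge M}\eta_t^2$ and $\chi_t=\mathbf 1\{\delta(v_t)\le2\}$.

**Lemma 5.** (a) *If $t>\dim V$, then $\Pr(v_t\in O)>0$ for every nonempty open $O\subset V$.*

*In the remaining parts, assume $s_1<\infty$.*

(b) *If $u_t$ is $\mathcal F_t$-measurable with $\|u_t\|\le1$, then for every $a>0$,*
$$\Pr\nolimits_M\Big(\sup_{j\ge M}\Big|\sum_{t=M}^j\chi_t\eta_t[u_t,\xi_t]\Big|>a\Big)+\Pr\nolimits_M\Big(\sum_{t\ge M}\chi_t\eta_t^2\|g_t\|^2>a^2\Big)\le Ce^{-ca^2/s_M}.$$

(c) *Let $u\in P$ be $\mathcal F_M$-measurable and $0<a\le1$. On the event $\{\|v_M-u\|\le a\}$,*
$$\Pr\nolimits_M\Big(\sup_{t\ge M}\|v_t-u\|>2a\Big)\le Ce^{-ca^2/s_M}.$$

(d) *$\sup_t\mathbb E\|v_t\|^4<\infty$.*

*Proof.* (a) Let $n=\dim V$. With positive probability, $x_{t-n},\dots,x_{t-1}$ form a basis of $V$. Condition on these inputs and on $\mathcal F_{t-n}$. The map from the $n$ noise variables to the coefficients of $v_t-v_{t-n}$ in this basis is a triangular homeomorphism of $\mathbb R^n$. The Gaussian law has full support, so the claim follows.

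(b) When $\chi_t=1$, the variable $[u_t,\xi_t]$ is a bounded centered function of $x_t$ minus $\varepsilon_t[u_t,x_t]$. Integrating out $\varepsilon_t$ and applying Hoeffding's lemma gives $\mathbb E_te^{\theta\chi_t[u_t,\xi_t]}\le e^{C\theta^2}$ for all real $\theta$. The maximal inequality for the associated exponential supermartingale bounds the first probability.

For the second, use $\chi_t\|g_t\|^2\le C(1+\varepsilon_t^2)$ and Markov's inequality. The required exponential moment follows from Jensen's inequality:
$$\mathbb E\exp\Big(\sum_{t\ge M}\frac{\eta_t^2}{s_M}\cdot\frac{1+\varepsilon_t^2}{4\sigma^2}\Big)\le\mathbb E\exp\Big(\frac{1+\varepsilon_1^2}{4\sigma^2}\Big)<\infty .$$

(c) Convexity of $D$ gives
$$\|v_{t+1}-u\|^2\le\|v_t-u\|^2-2\eta_t[v_t-u,\xi_t]+\eta_t^2\|g_t\|^2.\tag{3.7}$$
Take $u_t=(v_t-u)/(2a)$ before the first exit from the closed ball $B(u,2a)$, and $u_t=0$ from then on. An exit forces the supremum in (b) to exceed $a/2$ or the second sum in (b) to exceed $a^2$.

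(d) Square (3.7) with $u=v^*$, and use $\|g_t\|+\|\xi_t\|\le C(\|v_t-v^*\|+|\varepsilon_t|)$. The term linear in $\eta_t$ has mean zero. For $\eta_t\le1$ we obtain
$$\mathbb E\|v_{t+1}-v^*\|^4\le(1+C\eta_t^2)\,\mathbb E\|v_t-v^*\|^4+C\eta_t^2,$$
which proves the claim. ∎

In sections 4 and 5, we set
$$q=\frac p{2p-2},\qquad\ell_T=\log\log T,\qquad r_T=(\ell_T/T)^{1/(2p-2)}.$$
Both $r_T$ and $\varphi_T$ are eventually decreasing, and
$$r_T^p=\varphi_T\ell_T,\qquad T\varphi_T=r_T^{2-p},\qquad T\varphi_T^2=\frac{r_T^2}{\ell_T},\qquad\sum_{t\ge T}\varphi_t^2\le CT\varphi_T^2.\tag{3.8}$$

## 4. Attainability of the rate.

In this section the problem has contact of order $p$, and $\eta_t=\Lambda\varphi_t$ for all large $t$, with $\Lambda\ge1$. How large a time must be may depend on the step size sequence.

We first prove a bound that loses a factor $\log T$. We then show that this loss is confined to an event of probability at most $1/\log T$. The following elementary lemma is proved in the appendix.

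**Lemma 6.** *Let $p>2$, $0<2\beta\le\alpha$ and $n\ge2$. Suppose that $m_0,\dots,m_n\ge0$ satisfy $m_{j+1}\le m_j-\alpha\min\{m_j^{p/2},m_j\}+\beta$. Then*
$$m_n\le e^{-\alpha n/6}m_0+C_p(\alpha n)^{-2/(p-2)}+(2\beta/\alpha)^{2/p}+\beta,$$
*where $C_p$ depends only on $p$.*

**Lemma 7.** *There is $C_1$, independent of $\Lambda$, such that for large $M$ and $5M/4\le M'\le2M$,*
$$\mathbb E_M\,\delta(v_{M'})^2\le C_1r_M^2+M^{-2}\delta(v_M)^2.\tag{4.1}$$
*In particular, $\mathbb E\,\delta(v_M)^2=O(r_M^2)$.*

*Proof.* The convex function $m\mapsto\int_0^m\min\{z^{p/2-1},1\}\,dz$ lies between $\frac2p\min\{m^{p/2},m\}$ and $\min\{m^{p/2},m\}$. By (3.1), (3.3), (3.5) and Jensen's inequality, the numbers $m_j=\mathbb E_M\delta(v_{M+j})^2$ therefore satisfy Lemma 6 with $\alpha=c\eta_M$ and $\beta=C\eta_M^2$.

Take $n=M'-M$. For large $M$, the exponential factor is at most $M^{-2}$. By (3.8) and $\Lambda\ge1$, the second term is at most $Cr_M^2$. The last two terms are $O(\varphi_M^{2/p})=o(r_M^2)$. This proves (4.1). The final assertion follows from (4.1) and Lemma 5(d). ∎

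The next proof uses the suffix averaging argument of Shamir and Zhang [11].

**Lemma 8.** *For large $T$ and $N=\lceil T/2\rceil$,*
$$\mathbb E_ND(v_T)\le C\varphi_T\log T+CT^{-2}\delta(v_N)^2,$$
*where $C$ may depend on $\Lambda$.*

*Proof.* Put $N'=\lceil3T/4\rceil$, $\Delta=\mathbb E_N\delta(v_{N'})^2$ and $d_t=\mathbb E_ND(v_t)$. By (3.1) and (3.3), $\mathbb E_N\|g_t\|^2\le C(1+\Delta)$ for $t\ge N'$.

For $N'\le j\le T$, expand $\|v_{t+1}-v_j\|^2$, use convexity, and sum over $j\le t\le T$. This gives
$$\sum_{t=j}^T\eta_t(d_t-d_j)\le(T-j+1)\beta,\qquad\beta=C(1+\Delta)\eta_T^2.$$
Let $A_j$ be the average of $\eta_td_t$ over $j\le t\le T$. Since $\eta_t\le\eta_j$, we have $A_j\le\eta_jd_j+\beta$. Hence, for $j<T$,
$$(T-j)A_{j+1}=(T-j+1)A_j-\eta_jd_j\le(T-j)A_j+\beta .$$
It follows that $\eta_Td_T\le A_{N'}+\beta(1+\log T)$. Summing (3.3) gives $A_{N'}\le C(\Delta/T+\eta_T^2)$. Thus
$$d_T\le\frac{C\Delta}{T\eta_T}+C(1+\Delta)\eta_T\log T.$$
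Now apply (4.1) and the identity $r_T^2/(T\varphi_T)=\varphi_T\ell_T$. ∎

On the set
$$\mathcal G=\{v\in V:h(v)=0,\ \|\nu(v)\|\le1\}$$
we have $D\ge c\delta^2$, by (3.1) and (3.4). The next lemma shows that the noise carries the iterates into $\mathcal G$. It uses repeated trials at separated scales, as in the classical proof of the law of the iterated logarithm.

**Lemma 9.** *There is $\Lambda_1\ge1$ such that the following holds for $\Lambda\ge\Lambda_1$. For large $T$ and $N=\lceil T/2\rceil$, some event $G\in\mathcal F_N$ satisfies*
$$\Pr(G^c)\le\frac1{\log T},\qquad\Pr\big(G\cap\{v_t\notin\mathcal G\text{ for some }t\ge N\}\big)\le T^{-4}.$$

*Proof.* Put $K^2=2(C_1+1)$ and $a_M=2Kr_M$, and define the compact convex set
$$P_M=\{u\in P:\mathcal A\cap B(u,2a_M)\subset P\}.$$

*Step 1: one trial.* We claim that for large $M$ and any $M'\ge3M$,
$$\Pr\nolimits_M\big(\operatorname{dist}(v_{M'},P_M)\le a_M\big)\ge\tfrac18(\log M)^{-1/2}\quad\text{on }\{\delta(v_M)\le1\}.\tag{4.2}$$
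The constants in this step do not depend on $\Lambda$.

By (4.1) and Markov's inequality, $\delta(v_{2M})\le Kr_M$ with conditional probability at least $1/2$. Condition on such a history, and let $u'$ be the point of $P$ nearest to $v_{2M}$. By (C1), $P$ contains a fixed relative ball $\mathcal A\cap B(v^\circ,\varrho)$. For large $M$, convexity shows that
$$u=u'+(2a_M/\varrho)(v^\circ-u')$$
belongs to $P_M$. Set $\zeta=(u-u')/\sum_{t=2M}^{3M-1}\eta_t$. By (3.8),
$$M\|\zeta\|^2\le\frac{Cr_M^2}{\Lambda^2M\varphi_M^2}=\frac{C\ell_M}{\Lambda^2}.$$

Let $Q$ be the law obtained by shifting the mean of $\varepsilon_t$, given $x_t$, to $[\zeta,x_t]$ for $2M\le t<3M$. The density $Z$ of $Q$ satisfies
$$\mathbb E_{2M}Z^2=\big(\mathbb E_Xe^{[\zeta,X]^2/\sigma^2}\big)^M\le e^{C\ell_M/\Lambda^2}\le(\log M)^{1/2},$$
provided $\Lambda_1$ is large enough.

Define $u_{2M}=u'$ and $u_{t+1}=u_t+\eta_t\zeta$ for $2M\le t<3M$. These points lie in $P$, we have $u_{3M}=u$, and
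$$v_{t+1}-u_{t+1}=v_t-u_t-\eta_t(g_t+\zeta).$$
Under $Q$, the vector $g_t+\zeta$ has conditional mean $\nabla D(v_t)$ and conditional second moment at most $C(1+D(v_t))$. The calculation giving (3.2) therefore applies with the moving point $u_t$. From time $3M$ on, (3.2) itself applies. Consequently
$$\mathbb E_Q\|v_{M'}-u\|^2\le K^2r_M^2+Cs_M\le2K^2r_M^2$$
for large $M$, since $s_M=o(r_M^2)$.

Thus the event $E=\{\|v_{M'}-u\|\le a_M\}$ has $Q(E)\ge1/2$. By Cauchy–Schwarz, $\Pr_{2M}(E)\ge Q(E)^2/\mathbb E_{2M}Z^2$. This proves (4.2).

*Step 2: repeated trials.* Constants may now depend on the step sizes. Let $J=\lceil(\log T)^{2p}\rceil$ and $M_j=\lceil\sqrt T\rceil J^j$. Let $n$ be the largest index with $M_n\le N$, so that $c\log T/\ell_T\le n\le\log T$.

For $0\le j<n$, say that trial $j$ succeeds if $\operatorname{dist}(v_{M_{j+1}},P_{M_j})\le a_{M_j}$. Let $G$ be the event that some trial succeeds. By (4.2) and Lemma 7,
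$$\Pr(G^c)\le\sum_{j<n}\Pr(\delta(v_{M_j})>1)+\Big(1-\frac1{8\sqrt{\log T}}\Big)^n\le Cnr_{M_0}^2+e^{-c\sqrt{\log T}/\ell_T}.$$
This is at most $1/\log T$ for large $T$.

Finally, (3.8) gives
$$a_{M_j}^2/s_{M_{j+1}}\ge cJ^{1/(p-1)}\ge c(\log T)^2.$$
Suppose that trial $j$ succeeds. By Lemma 5(c), except with conditional probability $Ce^{-c(\log T)^2}$, all iterates from time $M_{j+1}$ on stay in a ball $B(u,2a_{M_j})$ with $u\in P_{M_j}$. The projection $\pi$ maps this ball into $P$, so the ball lies in $\mathcal G$. A union bound over $j$ finishes the proof. ∎

**Proposition 10.** *If the problem has contact of order $p$ and $\Lambda\ge\Lambda_1$, then $e_T=O(\varphi_T)$.*

*Proof.* Take $G$ from Lemma 9, and let $\tau$ be the first $t\ge N$ with $v_t\notin\mathcal G$. We bound the expectation of $D(v_T)$ on three events that cover the sample space.

On $G^c$, Lemmas 8, 9 and 5(d) give $\mathbb E[D(v_T);G^c]=O(\varphi_T)$.

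On $G\cap\{\tau\le T\}$, Cauchy–Schwarz, (3.1) and Lemma 5(d) give a contribution $O(T^{-2})$.

For the event $\{\tau>T\}$, put $m_t=\mathbb E[\delta(v_t)^2;\tau>t]$. Since $D\ge c\delta^2$ on $\mathcal G$, inequality (3.3) yields
$$m_{t+1}\le(1-c\eta_T)m_t+C\eta_T^2\quad(N\le t<T),\qquad m_N\le1.$$
Hence $m_T\le e^{-cT\eta_T}+C\eta_T=O(\varphi_T)$. The result follows from (3.1). ∎

## 5. Lower bounds for arbitrary step sizes.

We first show that a small error forces small steps. No contact assumption is needed here.

**Lemma 11.** *If $e_t\to0$, then $s_T\le4\kappa^2\sigma^{-4}\sum_{t\ge T}e_t^2$ for every $T$.*

*Proof.* Let $m_t=\mathbb E\|\nu(v_t)\|^2$. By (3.4), $m_t\to0$ and
$$|[\nu(v_t),\nabla D(v_t)]|=|\langle\nu(v_t),w_t-w^*\rangle|\le\kappa\|w_t-w^*\|_2^2.$$
The projection of $g_t$ onto $L^\perp$ has second moment at least $\sigma^2\dim L^\perp\ge\sigma^2$. Expanding $m_{t+1}$ therefore gives
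$$\sigma^2\eta_t^2\le m_{t+1}-m_t+2\kappa\eta_te_t\le m_{t+1}-m_t+\tfrac12\sigma^2\eta_t^2+2\kappa^2\sigma^{-2}e_t^2.$$
Rearrange and sum over $t\ge T$. ∎

Next we show that small steps can leave the iterates outside $P$ permanently. The component $\nu$ can push $h$ downward, so we follow a function that accounts for this effect. For $K,r>0$, put
$$N_r(v)=\sqrt{\|\nu(v)\|^2+r^2},\qquad\Phi_r(v)=h(v)-KN_r(v).$$
Let $\mathbf n(v)\in L$ be the unit vector pointing to $\pi v$ from its nearest point in $P$, with $\mathbf n(v)=0$ if $h(v)=0$. This is a subgradient of $h$ at $v$. Put $\Gamma_r=\mathbf n-K\nu/N_r$, so that $\|\Gamma_r\|\le K+1$. The Hessian of $N_r$ has norm at most $1/r$. Hence
$$\Phi_r(v+u)\ge\Phi_r(v)+[\Gamma_r(v),u]-\frac K{2r}\|u\|^2.\tag{5.1}$$

**Lemma 12.** *Assume contact of order $p$, with $b$ as in* (C3)*. There are $K,C_2>0$ and $a\in(0,1]$ such that, for $v\in B(b,2a)$ and $0<r\le a$,*
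$$[\Gamma_r(v),\nabla D(v)]\le C_2\big((\Phi_r(v))_+^{p-1}+r^{p-1}\big).$$

*Proof.* On $\mathcal A$ near $b$, condition (C3) gives $\|\nabla D\|\le Ch^{p-1}$, and convexity then gives $D\le Ch^p$. Take $a$ so small that these bounds hold on $\mathcal A\cap B(b,7a)$. The constants below do not change when $a$ is decreased.

Write $N=N_r(v)$ and $z=h(v)+N\le5a$. By convexity and (3.1),
$$[\mathbf n,\nabla D(v)]\le\frac{D(v+z\mathbf n)}z\le C\,\frac{D(\pi v+z\mathbf n)+\|\nu\|^2}z\le Cz^{p-1}+C\frac{\|\nu\|^2}N.$$
By (3.4),
$$\frac{[\nu,\nabla D(v)]}N\ge c\frac{\|\nu\|^2}N-Ch(v)^{p-1}.$$
Fix $K$ large enough. Since $z=\Phi_r+(K+1)N$, we obtain
$$[\Gamma_r,\nabla D(v)]\le Cz^{p-1}-\frac{\|\nu\|^2}N\le C(\Phi_r)_+^{p-1}+CN^{p-1}-\frac{\|\nu\|^2}N.$$
If $\|\nu\|\le r$, then $N\le\sqrt2\,r$ and the claim follows. Otherwise $\|\nu\|^2/N\ge N/2$. This exceeds $CN^{p-1}$ when $a$ is small, because $N\le3a$ and $p>2$. ∎

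**Proposition 13.** *Assume contact of order $p$. There is $\epsilon>0$, depending only on the problem, such that if $s_T\le\epsilon^2T\varphi_T^2$ for all large $T$, then*
$$\liminf_{T\to\infty}\frac{e_T}{\varphi_T\ell_T}>0.$$

*Proof.* Take $K,C_2,a$ from Lemma 12. On $B(b,2a)$ we have $\Phi_r\le2$. Since $\eta_t\to0$, the map $z\mapsto z-C_2\eta_tz_+^{p-1}$ is increasing on $(-\infty,2]$ for large $t$. So whenever $v_t\in B(b,2a)$ and $r\le a$, Lemma 12 and (5.1) give
$$\Phi_r(v_{t+1})\ge\min\{\Phi_r(v_t),r\}-2C_2\eta_tr^{p-1}-\chi_t\eta_t[\Gamma_r(v_t),\xi_t]-\frac K{2r}\chi_t\eta_t^2\|g_t\|^2.\tag{5.2}$$

Fix $\gamma>0$ with $1-3\gamma>2^{-1/(2p-2)}$. On the block $2^n\le t<2^{n+1}$, we use $r=r_{2^n}$. For large $n$, Cauchy–Schwarz and (3.8) show that the steps in this block sum to at most $\epsilon r^{2-p}$. If $\epsilon\le\gamma/(2C_2)$, the first subtracted term in (5.2) therefore sums to at most $\gamma r$ over the block.

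Call the block *good* if each of the other two subtracted terms sums to at most $\gamma r$ over every subinterval of the block. By Lemma 5(b) and (3.8), the conditional probability given $\mathcal F_{2^n}$ that the block is not good is at most
$$C\exp(-c\ell_{2^n}/\epsilon^2)=C(n\log2)^{-c/\epsilon^2}.$$
Choose $\epsilon$ so that this is summable in $n$.

Suppose that the block is good, that the iterates stay in $B(b,2a)$, and that $\Phi_r(v_{2^n})\ge r$. Sum (5.2) from the last preceding time in the block at which $\Phi_r\ge r$. For large $n$ this gives
$$\Phi_r(v_t)\ge(1-3\gamma)r\ge r_{2^{n+1}}\qquad(2^n\le t\le2^{n+1}).\tag{5.3}$$
Decreasing $r$ increases $\Phi_r$, so the starting condition passes to the next block.

To start the induction, choose $v'\in\mathcal A\setminus P$ with $\|v'-b\|<a$. The set
$$O=\{v:\|v-b\|<a,\ h(v)-K\|\nu(v)\|>h(v')/2\}$$
is open and nonempty, and $\Phi_r\ge r$ on $O$ for all small $r$. Fix a large $n_0$. The event $\{v_{2^{n_0}}\in O\}$ has positive probability by Lemma 5(a). Given this event, Lemma 5(c) and the summable bound above show that, with probability at least $1/2$, all later iterates stay in $B(b,2a)$ and all blocks with $n\ge n_0$ are good.

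On this one event of positive probability, (5.3) gives $h(v_T)\ge r_T/2$ for all $T\ge2^{n_0}$. By (3.5) and (3.8), on the same event $\|w_T-w^*\|_2^2\ge cr_T^p=c\varphi_T\ell_T$. Taking expectations completes the proof. ∎

**Corollary 14.** *If the problem has contact of order $p$, then statements* (a)–(c) *of Theorem 1 hold with $q=p/(2p-2)$.*

*Proof.* Part (b) is Proposition 10. Part (c) follows from Proposition 13 and (3.8).

For (a), suppose that $\limsup e_T/\varphi_T<c_0$. Lemma 11 and (3.8) give $s_T\le Cc_0^2T\varphi_T^2$ for large $T$. If $c_0$ is small enough, Proposition 13 then gives $e_T/\varphi_T\to\infty$, a contradiction. ∎

## 6. Smooth inputs, other exponents, and dimension.

*Proof of Theorem 1.* By Corollary 14, it suffices to verify contact of order $p=2+k/2$. Take $v^*$ from (A1), and put $m=\lambda-|v^*|$. Then $I=\{m<0\}$ is open.

We first control the elements of $\mathcal A$ near $I$. By (A1) and compactness, the gradient of $|v^*|$ is bounded away from zero where $|m|$ is small. Moving in its direction shows that
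$$\operatorname{dist}(\omega,I)\le Cm(\omega)\qquad(\omega\notin I).$$
In particular, $m>0$ outside $\bar I$. Each $u\in L$ vanishes on $\bar I$ together with its gradient, so Taylor's formula gives
$$|u(\omega)|\le C\|u\|\,m(\omega)^2\qquad(\omega\notin I).\tag{6.1}$$
The set $\{v\in\mathcal A:h(v)\le1\}$ is bounded. Hence there is $m_0>0$ such that each of its elements satisfies
$$|v|\le\lambda-m/2\quad\text{on }\{0\le m\le m_0\}.\tag{6.2}$$
The compact set $\Omega_0=\{m\ge m_0\}$ has positive distance from $I$.

*Condition* (C1). By (6.1), $v^*+u\in P$ for all small $u\in L$. Also $b-v^*\in L$ is nonzero, since $|b|=\lambda>|v^*|$ at a contact point. The same inequality shows that $b+\theta(b-v^*)\notin P$ for $\theta>0$. So $b$ is a relative boundary point of $P$.

*Condition* (C2). Let $v\in\mathcal A$ with $0<h(v)\le1$. Then $z=\max_{I^c}|v|-\lambda$ is positive and bounded by a constant. By (6.2), the maximum is attained at some $\omega_0\in\Omega_0$.

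Put $\theta=m_0/(m_0+z)$. On $\Omega_0$,
$$|(1-\theta)v^*+\theta v|\le(1-\theta)(\lambda-m_0)+\theta(\lambda+z)=\lambda .$$
By (6.2), the left side is at most $\lambda$ on the rest of $I^c$ as well. Thus $(1-\theta)v^*+\theta v\in P$, which gives $h(v)\le Cz$.

The point $\omega_0$ is a critical point of $v$, and the Hessian of $v$ is uniformly bounded. So $|v|\ge\lambda+z/2$ on a ball of radius $c\sqrt z$ disjoint from $I$. Therefore
$$\|S_\lambda v-w^*\|_2^2\ge cz^{2+k/2}\ge c\,h(v)^p.$$

*Condition* (C3). By (6.2), the contact set of $b$ is the compact set $\Omega_0\cap\{|b|=\lambda\}$. It consists of nondegenerate local maxima of $|b|$, so it is finite. Choose small disjoint closed balls in $I^c$ around these points. For all $v\in\mathcal A$ near $b$, the function $|v|$ is uniformly strongly concave on each ball. It is at most $\lambda$ on the rest of $I^c$, by (6.2) and compactness.

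Comparison with the nearest certificate gives $|v|\le\lambda+Ch(v)$ on $I^c$. If $|v|>\lambda$ at two points $\omega,\omega'$ of one ball, strong concavity at their midpoint gives $|\omega-\omega'|^2\le Ch(v)$. Hence $S_\lambda v-w^*$ is bounded by $Ch(v)$ and vanishes outside a set of measure at most $Ch(v)^{k/2}$. This proves (C3). ∎

*Proof of Theorem 2.* In the Example of section 2, replace $x''$ by $(1-|4\omega-3|^\beta)_+$, where $\beta>0$. Then $L=\operatorname{span}\{x''\}$ and $P=\{v^*+ax'':|a|\le\lambda\}$.

Let $v=v^*\pm(\lambda+z)x''$ with $z>0$. The distance $h(v)$ is proportional to $z$, and
$$|S_\lambda v-w^*|(\omega)=\big(z-(\lambda+z)|4\omega-3|^\beta\big)_+.$$
For bounded $z$, this function has squared $L^2$ norm of exact order $z^{2+1/\beta}$ and $L^1$ norm of exact order $z^{1+1/\beta}$. The problem thus has contact of order $p=2+1/\beta$. Corollary 14 applies with $q=\frac{2\beta+1}{2\beta+2}$, which takes every value in $(1/2,1)$. ∎

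*Proof of Theorem 3.* Since $S_\lambda((1+\lambda)x')=x'$, we have $w^*=x'$ and $L=\operatorname{span}\{x''\}$. By (3.6), we may take $\kappa=1+2\lambda$.

Suppose the theorem fails. Lemma 11 then gives $s_T\le(\frac{d+2}{20})^2/T$ for large $T$. So the steps in each late dyadic block sum to at most $(d+2)/20$.

Put $\alpha=2/\sqrt{d+2}$, and define
$$b=(1+\lambda)x'+(\lambda/\alpha)x''\in P,\qquad z_t=\langle v_t-b,x''\rangle.$$
Choose $a\in(0,1]$ so that $v_t\in B(b,2a)$ implies $|z_t|\le\lambda/\alpha$. In that ball, $w_t(2)=\alpha(z_t)_+$ and $w_t(i)=0$ for $i\ge3$. Hence $\langle\nabla D(v_t),x''\rangle=\frac12\alpha^2(z_t)_+$. For large $t$ and every $r>0$, it follows that
$$z_{t+1}\ge\min\{z_t,r\}-\tfrac12\alpha^2\eta_tr-\chi_t\eta_t\langle\xi_t,x''\rangle .$$

On the block $2^n\le t<2^{n+1}$, take $r=2^{-n/4}$. The first subtracted term sums to at most $r/10$. By Lemma 5(b), the second sums to at most $r/20$ over every subinterval, except with conditional probability $C\exp(-c2^{n/2})$. Since $1-\frac1{10}-\frac1{20}>2^{-1/4}$, the inequality $z_{2^n}\ge2^{-n/4}$ passes from each such block to the next, as in (5.3).

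Start at a late dyadic time in the open set $\{v:\|v-b\|<a,\ \langle v-b,x''\rangle>a/2\}$. This set is nonempty because $\|x''\|=\sqrt2$. Lemmas 5(a) and 5(c) show that, with positive probability, the iterates stay in $B(b,2a)$ and the induction continues forever. Thus $\liminf_n2^{n/2}e_{2^n}>0$, which contradicts $e_T=O(T^{-1})$. ∎

## Appendix: Proof of Lemma 6.

Put $\theta=(2\beta/\alpha)^{2/p}\le1$. If $m_j<\theta$, then $m_{j+1}\le\theta+\beta$. If $m_j\ge\theta$, then
$$m_{j+1}\le m_j-\tfrac\alpha2\min\{m_j^{p/2},m_j\}.\tag{A}$$
So if some $m_j$ is below $\theta$, then $m_n\le\theta+\beta$.

Otherwise, (A) holds at every step and the sequence decreases. Let $i=\lfloor n/2\rfloor\ge n/3$. If $m_i>1$, then $m_n\le m_i\le e^{-\alpha n/6}m_0$. If $m_i\le1$, then (A) and the convexity of $m\mapsto m^{1-p/2}$ give
$$m_{j+1}^{1-p/2}\ge m_j^{1-p/2}+\frac{(p-2)\alpha}4\qquad(i\le j<n).$$
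Summing yields $m_n\le((p-2)\alpha n/8)^{-2/(p-2)}$. ∎
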